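\documentclass[11pt]{article}
\usepackage{algorithm,algpseudocode,amsmath,amssymb,amsthm,bm,fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\range}{range}
\newcommand{\Nop}{N_{\mathrm{op}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ls}{L^{\star}}
\newcommand{\Ss}{S^{\star}}
\newcommand{\Ds}{D^{\star}}
\newcommand{\Us}{U^{\star}}
\newcommand{\Xs}{X^{\star}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Hr}{\mathcal{H}_r^{+}}

\begin{document}

\title{A Short Convergence Proof for Robust Multi-Dimensional Scaling\\
via Accelerated Alternating Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust multi-dimensional scaling (RMDS) asks for a configuration of points given their pairwise distances, some of which are grossly wrong. Deng and Wang showed that an accelerated alternating projection method solves this problem at a linear rate when the fraction of outliers in each row is $O(1/(\mu r\kappa^2))$, where $\mu$, $r$ and $\kappa$ are the incoherence, rank and condition number of the Gram matrix. We give a short proof of their theorem. It is an induction on one inequality, it does not align eigenvectors, and the only perturbation result it quotes is Weyl's inequality. The same proof allows an outlier fraction of $O(1/(\mu r\kappa))$ and any decay rate of the threshold.
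\end{abstract}

\section{Introduction}

In multi-dimensional scaling (MDS), one computes the coordinates of $n$ points in $\mathbb{R}^r$ from the matrix of their squared distances, the Euclidean distance matrix (EDM). For exact data, double centering followed by an eigen-decomposition solves the problem \cite{Dokmanic2015}.

This procedure is sensitive to gross errors, which leads to the robust MDS (RMDS) problem. Proposed remedies include an $l_1$ fit \cite{Cayton2006}, a penalized outlier variable \cite{Forero2012}, and the removal of distances that violate many triangle inequalities \cite{Blouvshtein2019}. Recovery from corrupted distances to anchor points is studied in \cite{Kundu2025}. Deng and Wang \cite{DW} adapted to RMDS the alternating projection methods \cite{Netrapalli2014,CCW} for robust principal component analysis (RPCA). Their main theorem says that the resulting algorithm, RMDS-AAP, converges linearly in every entry.

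The proof in \cite{DW} rotates the true eigenvectors to match the computed ones, splits each row of the difference into three terms, and converts the resulting bounds into an entrywise bound with lemmas from \cite{Ding2020}. This is done once for the initialization and once more for the iteration. The induction carries three inequalities and uses eight lemmas, five of which are quoted from \cite{Ding2020,Netrapalli2014,CCW}.

We work with the projector onto the computed eigenspace, so no rotation is needed. The guiding observation is that a matrix with columns in the true eigenspace has small rows as soon as it has a small spectral norm. Each matrix we need to bound is expressed through such a matrix and terms that contain the perturbation as a factor. This paper contributes the following.

\begin{itemize}
\item We prove the main theorem of \cite{DW} from first principles and Weyl's inequality. One perturbation lemma covers both the initialization and the iteration, and the induction carries one inequality.
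\item The lemma does not involve the condition number $\kappa$. As a result, $\kappa^2$ improves to $\kappa$ in the sparsity condition, and this exponent is the best possible for the theorem. The error bound of \cite{DW} for the reconstructed points also improves by a factor of $\kappa$.
\end{itemize}

Several ingredients come from earlier work. The thresholding argument is that of \cite{Netrapalli2014,DW}, and the splitting of the error into tangent and normal parts is that of \cite{CCW,DW}. Combining the eigenvector equation with the row sums of a sparse perturbation is an idea of \cite{Netrapalli2014}, where it is carried out by a series expansion; see \cite{Fan2018,Cape2019,Damle2020} for related row-wise bounds. The closest technique is that of Cai, Lu and You \cite{CLY} for matrix completion. They study spectral truncation in a ``sharp norm'' that combines the spectral, row, column and entrywise norms, and their Lemma~5.2 bounds the normal part quadratically in that norm. Our norm $N$ is a two-term version of theirs. We measure perturbations in the operator norm induced by $N$, in which both sparse matrices and their tangent space projections are small. No result of these papers is assumed below.

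\subsection{Problem Formulation and Assumptions}

The setting is that of \cite{DW}.

\medskip
\noindent\textbf{Notations.} We write $\|A\|_2$ for the spectral norm of a matrix $A$, $\|A\|_\infty$ for its largest absolute entry, and $\|A\|_{2,\infty}$ for the largest Euclidean norm of a row. Its pseudo-inverse is $A^\dagger$, and $\supp(A)$ is the set of positions of its nonzero entries. The real symmetric $n\times n$ matrices form the space $\mathbb{S}^{n\times n}$. The centering projector is $J=I_n-\frac1n\bm{1}\bm{1}^T$, where $\bm{1}$ is the vector of ones.

\medskip
Let the rows of $X_c\in\mathbb{R}^{n\times r}$ be the unknown points, translated to have mean zero, and let $X_c$ have rank $r$. Their Gram matrix is $\Ls=X_cX_c^T$. For $Z\in\mathbb{S}^{n\times n}$, put
$$
[\cA(Z)]_{ij}=Z_{ii}+Z_{jj}-2Z_{ij},\qquad \cB(Z)=-\tfrac12JZJ.
$$
The true EDM is $\Ds=\cA(\Ls)$, and we observe $D=\Ds+\Ss$ with $\Ss\in\mathbb{S}^{n\times n}$. Since $J\bm{1}=0$ and $JX_c=X_c$, the definitions give
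\begin{equation}\label{eq:AB}
\cB(\Ds)=J\Ls J=\Ls,\qquad \|\cA(Z)\|_\infty\le4\|Z\|_\infty.
\end{equation}
Write $\Ls=\Us\Lambda^\star(\Us)^T$, where $\Us\in\mathbb{R}^{n\times r}$ has orthonormal columns and $\Lambda^\star$ is diagonal with entries $\lambda_1^\star\ge\dots\ge\lambda_r^\star>0$. Let $\kappa=\lambda_1^\star/\lambda_r^\star$.

\paragraph{Assumption 1.} The Gram matrix is $\mu$-incoherent: $\|\Us\|_{2,\infty}\le\sqrt{\mu r/n}$. In particular,
\begin{equation}\label{eq:D}
\|\Ds\|_\infty\le4\|\Ls\|_\infty\le\frac{4\mu r}{n}\lambda_1^\star.
\end{equation}

\paragraph{Assumption 2.} Each row of $\Ss$ has at most $\alpha n$ nonzero entries.

\section{Algorithm}

Algorithm~\ref{alg} is the method of \cite{DW}, unchanged. We refer to that paper for its implementation and for numerical experiments.

\begin{algorithm}[!ht]
\caption{RMDS-AAP \cite{DW}}\label{alg}
\begin{algorithmic}[1]
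\State \textbf{Inputs:} $D$, $r$, $\xi^0>0$, $\gamma\in(0,1)$.
\State \textbf{Initialization:} $S^0=\mathcal{T}_{\xi^0}(D)$, $L^1=\Hr\cB(D-S^0)$.
\For{$k=1,2,\dots$}
\State $S^k=\mathcal{T}_{\xi^k}(D-\cA(L^k))$ with $\xi^k=\xi^0\gamma^k$
\State $L^{k+1}=\Hr\mathcal{P}_{T^k}\cB(D-S^k)$
\EndFor
\end{algorithmic}
\end{algorithm}

The operator $\mathcal{T}_\xi$ sets to zero the entries of absolute value at most $\xi$ and keeps the others. If $Z\in\mathbb{S}^{n\times n}$ has eigenvalues $\theta_1\ge\dots\ge\theta_n$ and orthonormal eigenvectors $u_1,\dots,u_n$, then $\Hr(Z)=\sum_{i\le r}\max\{\theta_i,0\}u_iu_i^T$. If $P$ is the orthogonal projector onto $\range(L^k)$ and $Q=I_n-P$, then the tangent space projection at $L^k$ is
\begin{equation}\label{eq:PT}
\mathcal{P}_{T^k}(Z)=PZQ+ZP=Z-QZQ.
\end{equation}
The proof will show that $L^k$ has rank $r$ for every $k\ge1$.

\begin{theorem}\label{thm}
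Let Assumptions 1 and 2 hold, and let $\|\Ds\|_\infty\le\xi^0\le3\|\Ds\|_\infty$ and $\gamma\in(0,1)$. If
$$
\alpha\le\frac1{1600}\cdot\frac{\gamma}{\mu r\kappa},
$$
then for every $k\ge0$,
$$
\supp(S^k)\subseteq\supp(\Ss),\qquad
\|S^k-\Ss\|_\infty\le4\|\Ds\|_\infty\gamma^k,\qquad
\|L^{k+1}-\Ls\|_\infty\le\frac{\|\Ds\|_\infty}{4}\gamma^{k+1}.
$$
\end{theorem}

\noindent\textbf{Remark 1.} Theorem~1 of \cite{DW} has the same conclusions under the stronger conditions $\gamma\in[\frac13,1)$ and $\alpha\le\gamma/(1624\mu r\kappa^2)$, so it is a special case. The example in Appendix~\ref{app:example} shows that $\kappa$ cannot be replaced by a smaller power of $\kappa$.

\begin{proposition}\label{prop}
In the setting of Theorem~\ref{thm}, let $k\ge0$, and let $U^{k+1}\Lambda^{k+1}(U^{k+1})^T$ be a rank-$r$ eigen-decomposition of $L^{k+1}$. Put $X^{k+1}=U^{k+1}(\Lambda^{k+1})^{1/2}$ and $\Xs=\Us(\Lambda^\star)^{1/2}$. Let $R^{k+1}=YZ^T$, where $Y\Sigma Z^T$ is an SVD of $(\Xs)^TX^{k+1}$. Then
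$$
\|X^{k+1}-\Xs R^{k+1}\|_{2,\infty}\le\sqrt{\frac{\mu r\lambda_r^\star}{n}}\,\gamma^{k+1}.
$$
\end{proposition}

\noindent\textbf{Remark 2.} The matrices $\Xs$ and $X_c$ differ by an orthogonal factor, so every point is recovered at a linear rate, up to a common rigid motion. The bound in \cite[Proposition~1]{DW} is $\kappa$ times the one above. The proposition is not used in the proof of the theorem.

\section{Proofs}

Section~\ref{sec:lemmas} contains three lemmas. The first two are routine and are proved in Appendix~\ref{app:lemmas}. The third is the main step and is proved at once. Theorem~\ref{thm} follows in Sections~\ref{sec:init} and \ref{sec:iter}, and Proposition~\ref{prop} in Section~\ref{sec:prop}.

We assume the conditions of Theorem~\ref{thm} throughout, and abbreviate
$$
\nu=\sqrt{\mu r/n},\qquad \lambda=\lambda_r^\star,\qquad d=\|\Ds\|_\infty,\qquad \eps_k=20\,\alpha n\,d\,\gamma^k.
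$$
The bound on $\alpha$ enters only through the following two inequalities, the first of which uses \eqref{eq:D}:
\begin{equation}\label{eq:small}
\eps_k\le80\,\alpha\mu r\kappa\,\lambda\gamma^k\le\frac{\lambda}{20}\gamma^{k+1},
\qquad
6\nu^2\eps_k=120\,\alpha\mu r\,d\gamma^k\le\frac d4\gamma^{k+1}.
\end{equation}

\subsection{Useful Lemmas}\label{sec:lemmas}

For a matrix $A$ with $n$ rows, define the norm
$$
N(A)=\max\bigl\{\|A\|_2,\ \nu^{-1}\|A\|_{2,\infty}\bigr\}.
$$
For $E\in\mathbb{R}^{n\times n}$, let $\Nop(E)$ be the least constant such that $N(EA)\le\Nop(E)N(A)$ for all $A$ with $n$ rows. Like every induced norm, $\Nop$ is submultiplicative.

\begin{lemma}\label{lem:N}
For matrices of compatible sizes, the following hold.
\begin{enumerate}
\item[(a)] $N(AB)\le N(A)\|B\|_2$ and $\|AB^T\|_\infty\le\nu^2N(A)N(B)$. In particular, $\Nop(E)\le N(E)$.
\item[(b)] If the columns of $A-B$ lie in $\range(\Ls)$, then $N(A)\le\|A\|_2+2N(B)$. In particular, $N(A)=\|A\|_2$ if the columns of $A$ lie in $\range(\Ls)$.
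\item[(c)] If $E\in\mathbb{S}^{n\times n}$, then $\|E\|_2\le\Nop(E)\le\max_i\sum_j|E_{ij}|$.
\end{enumerate}
\end{lemma}

The next lemma describes the thresholding step. We set $L^0=0$, so that $S^k=\mathcal{T}_{\xi^k}(D-\cA(L^k))$ also holds for $k=0$.

\begin{lemma}\label{lem:S}
Let $k\ge0$ and suppose that $\|\cA(L^k)-\Ds\|_\infty\le d\gamma^k$. Then $\supp(S^k)\subseteq\supp(\Ss)$ and $\|S^k-\Ss\|_\infty\le4d\gamma^k$. Moreover, the symmetric matrix $W^k=\cB(D-S^k)-\Ls$ satisfies
$$
\|W^k\|_2\le\tfrac1{10}\eps_k,\qquad \Nop(W^k)\le\tfrac25\eps_k.
$$
\end{lemma}

The last lemma describes the truncation step. Its proof uses Weyl's inequality \cite[Corollary~III.2.6]{Bhatia1997}: for symmetric $Z$ and $E$, the $i$-th largest eigenvalues of $Z$ and $Z+E$ differ by at most $\|E\|_2$.

\begin{lemma}\label{lem:L}
Let $E\in\mathbb{S}^{n\times n}$ satisfy $\Nop(E)\le\eps\le\lambda/20$. Then $L=\Hr(\Ls+E)$ has rank $r$. If $P$ is the orthogonal projector onto $\range(L)$ and $Q=I_n-P$, then
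$$
N(P)\le\frac98,\qquad
N(Q\Ls Q)\le\frac{17}{2}\cdot\frac{\eps^2}{\lambda},\qquad
\|L-\Ls\|_\infty\le6\nu^2\eps.
$$
\end{lemma}

\begin{proof}
The labels (a), (b), (c) refer to Lemma~\ref{lem:N}. By (c), $\|E\|_2\le\eps$. By Weyl's inequality, the $r$ largest eigenvalues of $M=\Ls+E$ are at least $\frac{19}{20}\lambda$, and the others lie in $[-\eps,\eps]$. Hence $L$ has rank $r$, and
\begin{equation}\label{eq:weyl}
L=MP=PM,\qquad \|L^\dagger\|_2\le\frac{20}{19\lambda},\qquad \|MQ\|_2\le\eps.
\end{equation}

\noindent\textbf{Bounding $P$.} We have $P=ML^\dagger=\Ls L^\dagger+EPL^\dagger$. The first term has its columns in $\range(\Ls)$, so (b) and (a) give
$$
N(P)\le1+2N(EPL^\dagger)\le1+2\eps N(P)\|L^\dagger\|_2\le1+\tfrac2{19}N(P).
$$
Thus $N(P)\le\frac{19}{17}\le\frac98$. It follows that
$$
N(EP)\le\Nop(E)N(P)\le\tfrac98\eps,\qquad N(PE)\le N(P)\|E\|_2\le\tfrac98\eps.
$$

\noindent\textbf{Bounding $Q\Ls Q$.} By (b) and \eqref{eq:weyl}, $N(\Ls Q)=\|\Ls Q\|_2=\|MQ-EQ\|_2\le2\eps$. Subtracting $\Ls$ from $L=MP=PM$ gives
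\begin{equation}\label{eq:key}
L-\Ls=EP-\Ls Q=PE-Q\Ls.
\end{equation}
Therefore
$$
N(Q\Ls)\le N(\Ls Q)+N(PE)+N(EP)\le\tfrac{17}4\eps.
$$
Since $Q\Ls Q=(Q\Ls)(\Ls)^\dagger(\Ls Q)$, part (a) gives $N(Q\Ls Q)\le\frac{17}4\eps\cdot\lambda^{-1}\cdot2\eps$.

\medskip
\noindent\textbf{Bounding $L-\Ls$.} Let $P^\star=\Us(\Us)^T$, so that $N(P^\star)=1$ by (b). By \eqref{eq:key},
$$
L-\Ls=P(EP)^T-(Q\Ls)(P^\star)^T.
$$
Now (a) gives $\|L-\Ls\|_\infty\le\nu^2\bigl(\frac98\cdot\frac98+\frac{17}4\bigr)\eps\le6\nu^2\eps$.
\end{proof}

\subsection{Proof for the Initialization Phase}\label{sec:init}

We prove by induction on $k\ge0$ that
\begin{equation}\label{eq:ind}
L^{k+1}=\Hr(\Ls+E^k)\quad\text{for some }E^k\in\mathbb{S}^{n\times n}\text{ with }\Nop(E^k)\le\eps_k.
\end{equation}
By Lemma~\ref{lem:L} and \eqref{eq:small}, this implies that $L^{k+1}$ has rank $r$ and that
\begin{equation}\label{eq:entry}
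\|L^{k+1}-\Ls\|_\infty\le6\nu^2\eps_k\le\frac d4\gamma^{k+1},
\end{equation}
which is the third claim of the theorem. The two claims about $S^k$ are obtained along the way.

For $k=0$ we have $\|\cA(L^0)-\Ds\|_\infty=d$. Lemma~\ref{lem:S} gives the claims about $S^0$, and it gives \eqref{eq:ind} with $E^0=W^0$.

\subsection{Proof for the Iteration Phase}\label{sec:iter}

Let $k\ge1$ and assume \eqref{eq:ind} for $k-1$. By \eqref{eq:AB} and \eqref{eq:entry},
$$
\|\cA(L^k)-\Ds\|_\infty\le4\|L^k-\Ls\|_\infty\le d\gamma^k.
$$
So Lemma~\ref{lem:S} applies and gives the claims about $S^k$. Let $P$ be the orthogonal projector onto $\range(L^k)$ and $Q=I_n-P$. By \eqref{eq:PT}, $L^{k+1}=\Hr(\Ls+E^k)$ for the symmetric matrix
$$
E^k=\mathcal{P}_{T^k}(\Ls+W^k)-\Ls=PW^kQ+W^kP-Q\Ls Q.
$$
Apply Lemma~\ref{lem:L} to $L^k$ with $\eps=\eps_{k-1}$, and note that $\eps_{k-1}^2/\lambda\le\gamma\eps_{k-1}/20=\eps_k/20$ by \eqref{eq:small}. Together with Lemma~\ref{lem:N}(a) and Lemma~\ref{lem:S}, this yields
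\begin{align*}
\Nop(E^k)\le N(E^k)
&\le N(P)\bigl(\|W^k\|_2+\Nop(W^k)\bigr)+N(Q\Ls Q)\\
&\le\frac98\cdot\frac{\eps_k}{2}+\frac{17}{2}\cdot\frac{\eps_k}{20}
=\frac{79}{80}\,\eps_k.
\end{align*}
Hence \eqref{eq:ind} holds for $k$, and Theorem~\ref{thm} is proved. \qed

\subsection{Proof for Proposition \ref{prop}}\label{sec:prop}

We drop the superscript $k+1$ and write $E=E^k$ and $\eps=\eps_k$. Let
$$
H=X-\Xs R,\qquad K=X+\Xs R.
$$

\noindent\textbf{Bounding $\|H\|_2$.} This step is a spectral norm analogue of \cite[Lemma~5.4]{Tu2016}. The matrix $(\Xs R)^TX=Z\Sigma Z^T$ is symmetric and positive semi-definite. Hence $H^TK=K^TH$ and $K^TK\succeq R^T\Lambda^\star R\succeq\lambda I_r$. From $2(L-\Ls)=HK^T+KH^T$ we get
$$
2(L-\Ls)K=HK^TK+KK^TH.
$$
Let $\sigma=\|H\|_2$, and choose unit vectors with $Hv=\sigma u$ and $H^Tu=\sigma v$. Then
$$
\sigma\|Kv\|_2^2+\sigma\|K^Tu\|_2^2=2u^T(L-\Ls)Kv\le2\|L-\Ls\|_2\|Kv\|_2.
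$$
Here $\|Kv\|_2\ge\sqrt\lambda$, and $\|L-\Ls\|_2=\|E-MQ\|_2\le2\eps$ in the notation of \eqref{eq:weyl}. So $\sigma\le4\eps/\sqrt\lambda$.

\medskip
\noindent\textbf{Bounding $N(H)$.} Since $X=(\Ls+E)U\Lambda^{-1/2}$ and $U=PU$, the columns of $H-EPU\Lambda^{-1/2}$ lie in $\range(\Ls)$. By Lemma~\ref{lem:N}, the bound $N(EP)\le\frac98\eps$, \eqref{eq:weyl} and \eqref{eq:small},
$$
N(H)\le\|H\|_2+2N(EP)\|\Lambda^{-1/2}\|_2
\le\Bigl(4+\frac94\sqrt{\frac{20}{19}}\Bigr)\frac{\eps}{\sqrt\lambda}
\le\frac{7\eps}{\sqrt\lambda}\le\sqrt\lambda\,\gamma^{k+1}.
$$
The proposition follows from $\|H\|_{2,\infty}\le\nu N(H)$. \qed

\section*{Conclusion}

The linear convergence of RMDS-AAP follows from one perturbation lemma and an induction on the inequality $\Nop(E^k)\le\eps_k$. Working with projectors in place of aligned eigenvectors shortens the analysis and removes a factor of $\kappa$ from the sparsity condition. The remaining factor is already forced by the rank-$r$ initialization. It would be interesting to know whether increasing the rank in stages, as in \cite{Netrapalli2014}, removes it while keeping the low cost of the tangent space projection.

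\begin{thebibliography}{99}

\bibitem{Bhatia1997} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{Blouvshtein2019} L.~Blouvshtein and D.~Cohen-Or, \emph{Outlier detection for robust multi-dimensional scaling}, IEEE Trans. Pattern Anal. Mach. Intell., 41 (2019).

\bibitem{CCW} H.~Cai, J.-F.~Cai, and K.~Wei, \emph{Accelerated alternating projections for robust principal component analysis}, J. Mach. Learn. Res., 20(20) (2019), pp.~1--33.

\bibitem{CLY} J.-F.~Cai, X.~Lu, and J.~You, \emph{Near-optimal nonconvex matrix completion}, arXiv:2609.17048, 2026.

\bibitem{Cape2019} J.~Cape, M.~Tang, and C.~E.~Priebe, \emph{The two-to-infinity norm and singular subspace geometry with applications to high-dimensional statistics}, Ann. Statist., 47 (2019).

\bibitem{Cayton2006} L.~Cayton and S.~Dasgupta, \emph{Robust Euclidean embedding}, in Proc. International Conference on Machine Learning, 2006.

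\bibitem{Damle2020} A.~Damle and Y.~Sun, \emph{Uniform bounds for invariant subspace perturbations}, SIAM J. Matrix Anal. Appl., 41 (2020).

\bibitem{DW} T.~Deng and T.~Wang, \emph{Robust multi-dimensional scaling via accelerated alternating projections}, arXiv:2501.02208, 2025.

\bibitem{Ding2020} L.~Ding and Y.~Chen, \emph{Leave-one-out approach for matrix completion: Primal and dual analysis}, IEEE Trans. Inform. Theory, 66 (2020).

\bibitem{Dokmanic2015} I.~Dokmani\'c, R.~Parhizkar, J.~Ranieri, and M.~Vetterli, \emph{Euclidean distance matrices: Essential theory, algorithms, and applications}, IEEE Signal Process. Mag., 32 (2015).

\bibitem{Fan2018} J.~Fan, W.~Wang, and Y.~Zhong, \emph{An $\ell_\infty$ eigenvector perturbation bound and its application to robust covariance estimation}, J. Mach. Learn. Res., 18 (2018).

\bibitem{Forero2012} P.~A.~Forero and G.~B.~Giannakis, \emph{Sparsity-exploiting robust multidimensional scaling}, IEEE Trans. Signal Process., 60 (2012).

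\bibitem{Kundu2025} C.~Kundu, A.~Tasissa, and H.~Cai, \emph{A dual basis approach for structured robust Euclidean distance geometry}, arXiv:2505.18414, 2025.

\bibitem{Netrapalli2014} P.~Netrapalli, U.~N.~Niranjan, S.~Sanghavi, A.~Anandkumar, and P.~Jain, \emph{Non-convex robust PCA}, in Advances in Neural Information Processing Systems, 2014.

\bibitem{Tu2016} S.~Tu, R.~Boczar, M.~Simchowitz, M.~Soltanolkotabi, and B.~Recht, \emph{Low-rank solutions of linear matrix equations via Procrustes flow}, in Proc. International Conference on Machine Learning, 2016.

\end{thebibliography}

\appendix

\section{Proofs for the Two Routine Lemmas}\label{app:lemmas}

\subsection{Proof for Lemma \ref{lem:N}}

(a) We have $\|AB\|_2\le\|A\|_2\|B\|_2$ and, row by row, $\|AB\|_{2,\infty}\le\|A\|_{2,\infty}\|B\|_2$. This is the first inequality. It implies $N(EA)\le N(E)\|A\|_2\le N(E)N(A)$, that is, $\Nop(E)\le N(E)$. By the Cauchy--Schwarz inequality, $\|AB^T\|_\infty\le\|A\|_{2,\infty}\|B\|_{2,\infty}\le\nu^2N(A)N(B)$.

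\medskip
\noindent(b) The matrix $C=A-B$ equals $\Us(\Us)^TC$, so $\|C\|_{2,\infty}\le\nu\|C\|_2$ by Assumption~1. Hence $N(C)=\|C\|_2$, and $N(A)\le\|A-B\|_2+N(B)\le\|A\|_2+2N(B)$.

\medskip
\noindent(c) Choose $v\ne0$ with $Ev=\pm\|E\|_2v$. Then $N(Ev)=\|E\|_2N(v)$, which gives the first inequality. Let $w=\max_i\sum_j|E_{ij}|$. The triangle inequality gives $\|EA\|_{2,\infty}\le w\|A\|_{2,\infty}$ for all $A$, and the choice $A=v$ shows that $\|E\|_2\le w$. Together these give $N(EA)\le wN(A)$. \qed

\subsection{Proof for Lemma \ref{lem:S}}

The matrix $Z=D-\cA(L^k)$ satisfies $\|Z-\Ss\|_\infty\le d\gamma^k\le\xi^k$. Hence $S^k=\mathcal{T}_{\xi^k}(Z)$ vanishes wherever $\Ss$ does. Thresholding changes each entry by at most $\xi^k\le3d\gamma^k$, so $\|S^k-\Ss\|_\infty\le4d\gamma^k$.

By Assumption~2, the absolute row sums of $\Ss-S^k$ are then at most $4\alpha nd\gamma^k=\eps_k/5$. Those of $J$ are at most $2$. By Lemma~\ref{lem:N}(c),
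$$
\|\Ss-S^k\|_2\le\Nop(\Ss-S^k)\le\eps_k/5,\qquad \Nop(J)\le2.
$$
Finally, $W^k=-\frac12J(\Ss-S^k)J$ by \eqref{eq:AB}, and $\|J\|_2\le1$. Both bounds on $W^k$ follow by submultiplicativity. \qed

\section{The Dependence on the Condition Number}\label{app:example}

Take even integers $m\ge2$ and $\kappa\ge4$, and let $n=m\kappa$. Place $n/4$ points at each of the four corners $(\pm1,\pm\kappa^{-1/2})$. The columns $a,b$ of $X_c$ are orthogonal, with $\|a\|_2^2=n$ and $\|b\|_2^2=m$. Thus $r=2$, $\mu=1$, the condition number is $\kappa$, and $\|\Ds\|_\infty=4+4/\kappa$.

Let $v\in\{0,\pm1\}^n$ have sum zero and $m$ nonzero entries, all indexed by points at the same corner. Then $v$ is orthogonal to $\bm{1}$, $a$ and $b$, and $\Ss=-4vv^T$ satisfies Assumption~2 with $\alpha=1/\kappa$. Since $\Ds$ vanishes on $\supp(\Ss)$, we have $\|D\|_\infty\le\|\Ds\|_\infty\le\xi^0$, so $S^0=0$. The matrix $\cB(D)=aa^T+bb^T+2vv^T$ has the nonzero eigenvalues $n$, $m$ and $2m$, so $L^1=aa^T+2vv^T$. A diagonal entry on the support of $v$ now shows that
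$$
\|L^1-\Ls\|_\infty\ge2-\frac1\kappa>1+\frac1\kappa=\frac{\|\Ds\|_\infty}{4}.
$$
Letting $\kappa\to\infty$, we see that no condition $\alpha\le c\gamma/(\mu r\kappa^p)$ with constants $c>0$ and $p<1$ implies the conclusion of Theorem~\ref{thm}.

\end{document}
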